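\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Quasi-Variational Inequalities without a Uniform Coercivity Radius: Sharp Existence Results and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sultana and Valecha solved a class of quasi-variational inequalities with unbounded constraint sets under a coercivity condition whose radius is uniform over a convex compact parameter set $P$. We ask when the radius may depend on the parameter. Suppose that $P$ has at least two points, the coupling map is affine, the operator is quasimonotone and locally upper sign-continuous, and the constraint sets are continuously moving translates of a closed convex set $K\subseteq\R^n$ with non-empty interior. We prove that pointwise coercivity guarantees a solution of every such problem if and only if either the boundary of $K$ contains no ray, or $P$ is a polytope and every boundary ray of $K$ satisfies a rotundity condition. In the second case solutions exist even when there is no uniform radius. For every other pair $(K,P)$ we construct an unsolvable problem whose operator is a smooth pseudomonotone gradient. We also show that, in the corresponding equilibrium theorem for exchange economies with concave utilities, the radius may depend on the price exactly when there are at most two goods.
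\end{abstract}

\noindent\textbf{Keywords:} quasi-variational inequality; coercivity; boundary ray; polytope; pure exchange economy

\noindent\textbf{Mathematics Subject Classification:} 49J40, 49J53, 52A20, 91B50

\section{Introduction}

A quasi-variational inequality (QVI) is a variational inequality (VI) whose feasible set moves with the unknown. The finite-dimensional theory goes back to Chan--Pang \cite{chan}, and Aussel--Cotrina \cite{AC} developed it for quasimonotone operators. Models of competitive markets lead to problems of a special form, studied by Aussel et al.\ \cite{ADMS}. Given a set $P\subset\R^m$, a function $g:\R^n\to\R^m$ and maps $G:\R^n\rightrightarrows\R^n$ and $M:P\rightrightarrows\R^n$, the problem $QVI(\ref{eqA})$ asks for $\bar p\in P$, $\bar y\in M(\bar p)$ and $\bar y^*\in G(\bar y)$ with
\begin{equation}\tag{A}\label{eqA}
\ip{g(\bar y)}{p-\bar p}+\ip{\bar y^*}{z-\bar y}\ge0\quad\text{for all }(p,z)\in P\times M(\bar p).
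\end{equation}

Sultana--Valecha \cite{SV} extended the existence results of \cite{ADMS} to unbounded sets $M(p)$. They use the coercivity condition
\begin{align*}
\mathcal C(p):\quad&\text{there is }r_p>0\text{ such that every }y\in M(p)\text{ with }\norm y>r_p\text{ admits}\\
&z\in M(p)\text{ with }\norm z<\norm y\text{ and }\ip{y^*}{y-z}\ge0\text{ for all }y^*\in G(y).
\end{align*}
We speak of \emph{pointwise coercivity} when $\mathcal C(p)$ holds for every $p\in P$. All four existence theorems \cite[Theorems 3.1--3.4]{SV} require, in addition,
\begin{equation}\tag{U}\label{eqU}
\sup\{r_p\,|\,p\in P\}<\infty .
\end{equation}
A uniform radius is also used by Aussel--Sultana \cite{AS}, by Cotrina et al.\ \cite{CHS} for quasi-equilibrium problems, and in the Banach space version \cite{SV2} of \cite{SV}. There is little room to weaken $\mathcal C(p)$ itself: for pseudomonotone $G$, it holds as soon as the VI over $M(p)$ has a solution (see Bianchi et al.\ \cite{BHS}). It is therefore natural to ask how far \eqref{eqU} can be removed.

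The objective of this article is to answer this question. Our main result, Theorem \ref{thm:main}, concerns the moving sets $M(p)=K+c(p)$, where $c$ is continuous, $K$ is closed and convex with non-empty interior, and $P$ is convex and compact with at least two points. For affine $g$ and quasimonotone, locally upper sign-continuous $G$, it states the following.
\begin{quote}
Pointwise coercivity always yields a solution if and only if either $K$ has no boundary ray, or $P$ is a polytope and every boundary ray of $K$ is rotund.
\end{quote}
Here a boundary ray is rotund if, after projecting $K$ along the ray and taking the closure, the image of the ray lies on no boundary segment. For example, the uniform radius is never needed for a solid paraboloid. For a half-plane or a circular cylinder, it can be dropped exactly when $P$ is a polytope. For the orthant or the Lorentz cone in $\R^3$, it is needed even when $P=[0,1]$.

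We treat two further settings of \cite{SV}. For general lower semi-continuous closed constraint maps, the absence of boundary rays is the exact condition on the values. For moving sets and operators without monotonicity, if $n\ge2$ and $P$ is not a polytope, then \eqref{eqU} can be dropped only when $K$ is compact or equal to $\R^n$.

Boundary rays appear in the work of Gale--Klee \cite{GK}, and Ernst et al.\ \cite{ETZ} relate conditions of this type to attainment in convex optimization. The recession arguments that control bounded solution sets of generalized monotone VIs are well known (see Crouzeix \cite{Cr} and He \cite{He}), and our result for sets without boundary rays follows quickly from them. To our knowledge, the existence theorem for polytopes and the classification are new. The former cannot be obtained from an a priori bound, because \eqref{eqU} may fail under its hypotheses. Instead, we show that the solutions of truncated problems approach a ray of solutions of one fixed VI, and we locate a solution of $QVI(\ref{eqA})$ on that ray.

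The article is arranged as follows. Section \ref{sec:prelim} contains definitions and basic facts. Subsection \ref{sec:exist} gives the existence theorems, Subsection \ref{sec:counter} the counterexamples, and Subsection \ref{sec:class} the classification. Subsection \ref{sec:alt} deals with operators that are not quasimonotone. Section \ref{sec:appl} treats the pure exchange economy of \cite{SV}.

\section{Preliminaries}\label{sec:prelim}

We write $B(0,r)$ and $\bar B(0,r)$ for the open and closed Euclidean balls. A \emph{body} is a closed convex subset of $\R^n$ with non-empty interior; it may be unbounded. A unit vector $u$ is an \emph{inner normal} of a body $K$ at $y\in K$ if $\ip u{z-y}\ge0$ for all $z\in K$.

\begin{definition}
A \emph{boundary ray} of a body $K$ is a set $y+\R_+d\subseteq\partial K$ with $\norm d=1$. Let $\pi_d$ be the orthogonal projection onto $d^\perp$, and let $C$ be the closure of $\pi_d(K-y)$. The ray is \emph{rotund} if every inner normal $u\in d^\perp$ of $K$ at $y$ satisfies
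\[
\ip uw>0\quad\text{for all }w\in C\setminus\{0\}.
\]
\end{definition}

\begin{example}\label{ex:rays}
A strictly convex body has no boundary ray. In $\R^2$ every boundary ray is rotund, since $d^\perp$ is a line. The boundary rays of a circular cylinder are rotund, since $C$ is a disc.

Now let the body $K\ne\R^n$ be a cone, with $n\ge3$. For a boundary ray $\R_+d$, the set $C$ is a cone with non-empty interior in $d^\perp$, and $C\neq d^\perp$. As $\dim d^\perp\ge2$, it has a non-zero boundary point, and a supporting hyperplane at that point passes through $0$. Hence the ray is not rotund.
\end{example}

A map $G$ is \emph{quasimonotone} over a set $D$ if, for $y,z\in D$, $y^*\in G(y)$ and $z^*\in G(z)$,
\[
\ip{y^*}{z-y}>0\ \Rightarrow\ \ip{z^*}{z-y}\ge0 .
\]
It is \emph{pseudomonotone} if the same conclusion follows from $\ip{y^*}{z-y}\ge0$. A map $T$ is \emph{upper sign-continuous} over a convex set $O$ if, for all $y,z\in O$,
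\[
\ip{w^*}{z-y}\ge0\ \text{ for all }w\in\,]y,z[,\ w^*\in T(w)\quad\Rightarrow\quad\sup_{y^*\in T(y)}\ip{y^*}{z-y}\ge0 .
\]
As in \cite{AH,SV}, $G$ is \emph{locally upper sign-continuous} at $y$ if there is an upper sign-continuous map $T$ on an open convex neighbourhood $O$ of $y$ such that each $T(w)$ is a non-empty convex compact subset of $G(w)\setminus\{0\}$.

The set $VI(G,D)$ consists of the points $y\in D$ for which some $y^*\in G(y)$ satisfies $\ip{y^*}{z-y}\ge0$ for all $z\in D$. We call such a $y^*$ a \emph{multiplier} of $y$. The set $VI^*(G,D)$ consists of the points that have a non-zero multiplier. If $N_P$ denotes the normal cone of a convex set $P$, then $(p,y)$ solves $QVI(\ref{eqA})$ if and only if
\begin{equation}\label{eq:split}
-g(y)\in N_P(p)\quad\text{and}\quad y\in VI(G,M(p)).
\end{equation}

The next lemma is essentially due to Aussel--Hadjisavvas \cite{AH}.

\begin{lemma}\label{lem:minty}
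Let $G$ be quasimonotone and locally upper sign-continuous over a body $D$. Then
\begin{equation}\label{eq:minty}
VI^*(G,D)=\{y\in D\,|\,\ip{z^*}{z-y}\ge0\text{ for all }z\in\inte D,\ z^*\in G(z)\}.
\end{equation}
This set is a closed convex subset of $\partial D$, and it is non-empty if $D$ is compact.
\end{lemma}
\begin{proof}
If $y$ has a multiplier $y^*\ne0$, then $y\in\partial D$ and $\ip{y^*}{z-y}>0$ for $z\in\inte D$. Quasimonotonicity places $y$ in the right-hand side of \eqref{eq:minty}.

Conversely, let $y$ belong to the right-hand side, and take $O$ and $T$ as above. For $z\in O\cap\inte D$ the segment $]y,z[$ lies in $O\cap\inte D$, so $\max_{y^*\in T(y)}\ip{y^*}{z-y}\ge0$. This maximum is continuous and positively homogeneous in $z-y$. Hence the inequality holds for all $z\in D$, and the minimax theorem gives a multiplier in $T(y)$.

Closedness and convexity follow from \eqref{eq:minty}. Non-emptiness for compact $D$ follows from \cite[Lemma 2.1 and Proposition 2.1]{AH}; see also \cite[Lemma 2.1]{SV}.
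\end{proof}

We will also use a theorem of Klee.

\begin{theorem}\cite{Klee}\label{thm:klee}
A convex compact set $P\subset\R^m$ is a polytope if its image under every linear map $\R^m\to\R^2$ is a polytope.
\end{theorem}

\section{Existence Results and Counterexamples}

We consider the following hypotheses.
\begin{itemize}
\item[(H1)] $P$ is non-empty, convex and compact, and $g$ is affine.
\item[(H2)] $M$ is lower semi-continuous, its graph is closed, and its values are bodies.
\item[(H3)] $G$ is quasimonotone and locally upper sign-continuous over $\co(M(P))$.
\item[(H4)] $\mathcal C(p)$ holds for each $p\in P$.
\end{itemize}
These hypotheses are contained in those of \cite[Theorems 3.1 and 3.2]{SV}. Those theorems also assume \eqref{eqU}, and that $G$ is pseudomonotone or dually lower semi-continuous.

\subsection{Existence Results under Pointwise Coercivity}\label{sec:exist}

Assume (H1)--(H4). Lower semi-continuity of $M$ has two standard consequences \cite[Chapter 5]{RW}. The function $\dist(0,M(\cdot))$ is upper semi-continuous, so it is smaller than some integer $k_0$ on $P$. Also, since the values are convex,
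\begin{equation}\label{eq:persist}
z\in\inte M(p)\ \Rightarrow\ z\in\inte M(p')\text{ for all }p'\in P\text{ near }p .
\end{equation}
For $k\ge k_0$, the set $M_k(p)=M(p)\cap\bar B(0,k)$ is a compact body. Put
\[
\Phi(p)=VI^*(G,M(p)),\qquad\Phi_k(p)=VI^*(G,M_k(p)).
\]
Parts (a) and (b) of the next lemma follow the truncation method of \cite{SV}.

\begin{lemma}\label{lem:trunc}
Under (H1)--(H4), the following hold.
\begin{itemize}
\item[(a)] If $k\ge k_0$ and $k>r_p$, then $\emptyset\ne\Phi_k(p)\subseteq\Phi(p)$.
\item[(b)] For each $k\ge k_0$ there are $p_k\in P$ and $y_k\in\Phi_k(p_k)$ with $-g(y_k)\in N_P(p_k)$.
\item[(c)] Suppose that $p_k\to p$ and $y_k\in\Phi_k(p_k)$ along a sequence of indices $k\to\infty$. If $y_k\to y$, then $y\in\Phi(p)$. If $\norm{y_k}\to\infty$ and $y_k/\norm{y_k}\to d$, then $\Phi(p)+\R_+d\subseteq\Phi(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The set $\Phi_k(p)$ is non-empty by Lemma \ref{lem:minty}. Let $y\in\Phi_k(p)$ have the multiplier $y^*\ne0$. There is $z\in M(p)$ with $\norm z<k$ and $\ip{y^*}{z}\le\ip{y^*}{y}$: take $z=y$ if $\norm y<k$, and use $\mathcal C(p)$ otherwise. Then $z$ is a local minimizer of $\ip{y^*}{\cdot}$ over $M(p)$, hence a global one. Since $\ip{y^*}{y}=\ip{y^*}{z}$, we get $y\in\Phi(p)$.

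(b) By \eqref{eq:minty} and \eqref{eq:persist}, the map $\Phi_k$ has a closed graph. Its values are non-empty and convex. Apply Kakutani's theorem on $P\times\bar B(0,k)$ to the map
\[
(p,y)\mapsto\Big(\operatorname*{argmin}_{P}\ip{g(y)}{\cdot}\Big)\times\Phi_k(p).
\]

(c) Fix $z\in\inte M(p)$ and $z^*\in G(z)$. For large $k$ we have $z\in\inte M_k(p_k)$, and so $\ip{z^*}{z-y_k}\ge0$. The first assertion now follows from \eqref{eq:minty}. In the second case, division by $\norm{y_k}$ gives $\ip{z^*}d\le0$. For $t\ge0$, the points $z+t(y_k-z)/\norm{y_k}$ lie in $M(p_k)$ for large $k$ and converge to $z+td$. Thus $d$ is a recession direction of $M(p)$, and \eqref{eq:minty} gives the conclusion.
\end{proof}

\begin{theorem}\label{thm:noray}
Assume (H1)--(H4). If no value of $M$ has a boundary ray, then $QVI(\ref{eqA})$ has a solution with $\bar y^*\neq0$.
\end{theorem}
\begin{proof}
Take $(p_k,y_k)$ from Lemma \ref{lem:trunc}(b), and pass to a subsequence with $p_k\to p$. If $(y_k)$ were unbounded, parts (a) and (c) would give a ray in $\Phi(p)\subseteq\partial M(p)$. So we may assume that $y_k\to y$. Then $y\in\Phi(p)$ and $-g(y)\in N_P(p)$.
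\end{proof}

When boundary rays are present, the points $y_k$ may escape to infinity. Lemma \ref{lem:trunc} controls only their direction. The next lemma shows that, for rotund rays, their distance to $\Phi(p)$ tends to zero. We call $M$ \emph{Hausdorff continuous} if the Hausdorff distance between $M(p')$ and $M(p)$ tends to zero as $p'\to p$. Every map $p\mapsto K+c(p)$ with continuous $c$ has this property.

\begin{lemma}\label{lem:key}
Assume (H1)--(H4). Suppose that $M$ is Hausdorff continuous and that every boundary ray of $M(p)$ is rotund. Let $p_k\to p$ and $y_k\in\Phi_k(p_k)$. Then there are $y,d\in\R^n$ and $t_k\ge0$ such that, along a subsequence,
\[
y+\R_+d\subseteq\Phi(p)\quad\text{and}\quad y_k-y-t_kd\to0 .
\]
\end{lemma}
\begin{proof}
If $(y_k)$ has a bounded subsequence, use Lemma \ref{lem:trunc}(c) and take $d=0$. Otherwise we may assume that $\norm{y_k}\to\infty$ and $y_k/\norm{y_k}\to d$. By Lemma \ref{lem:trunc}, there is $y$ with $y+td\in\Phi(p)$ for all $t\ge-1$. Thus $y+\R_+d$ is a boundary ray of $M(p)$, and every inner normal of $M(p)$ at $y$ is orthogonal to $d$. Put
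\[
t_k=\ip{y_k-y}d,\qquad w_k=y_k-y-t_kd=\pi_d(y_k-y).
\]
Then $t_k\to\infty$ and $t_k\le k+\norm y$. Let $\delta_k\to0$ be the Hausdorff distance between $M(p_k)$ and $M(p)$.

We claim that, along a subsequence, there are unit vectors $u_k\to u$ such that
\begin{equation}\label{eq:claim}
u\text{ is an inner normal of }M(p)\text{ at }y\quad\text{and}\quad\ip{u_k}{w_k}\le2\delta_k .
\end{equation}
Let $y^*\neq0$ be a multiplier of $y\in\Phi(p)$. If $\ip{y^*}{y_k-y}\le0$ for infinitely many $k$, take $u_k=u=y^*/\norm{y^*}$. Since $u\perp d$, we get $\ip u{w_k}\le0$ for these $k$.

Otherwise $\ip{y^*}{y_k-y}>0$ for large $k$. Let $y_k^*\ne0$ be a multiplier of $y_k\in\Phi_k(p_k)$, and put $u_k=y_k^*/\norm{y_k^*}$. We may assume that $u_k\to u$. Quasimonotonicity gives
\[
a_k:=\ip{u_k}{y_k-y}\ge0 .
\]
A point $z\in M(p)$ with $\norm z\le k-\delta_k$ lies within $\delta_k$ of $M_k(p_k)$. Hence $\ip{u_k}{z-y_k}\ge-\delta_k$, that is,
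\begin{equation}\label{eq:test}
\ip{u_k}{z-y}\ge a_k-\delta_k .
\end{equation}
Letting $k\to\infty$ with $z$ fixed, we see that $u$ is an inner normal at $y$. For large $k$ we may also take $z=y+\frac12t_kd$ in \eqref{eq:test}. This gives $t_k\ip{u_k}d\ge2a_k-2\delta_k$, and so
\[
\ip{u_k}{w_k}=a_k-t_k\ip{u_k}d\le2\delta_k-a_k\le2\delta_k .
\]
The claim is proved.

Let $C$ be the closure of $\pi_d(M(p)-y)$. Then $C$ is convex, $0\in C$ and $\dist(w_k,C)\le\delta_k$. Suppose that $\norm{w_k}\ge\varepsilon>0$ along a further subsequence. The vectors $w_k'=\varepsilon w_k/\norm{w_k}$ still satisfy $\dist(w_k',C)\le\delta_k$ and $\ip{u_k}{w_k'}\le2\delta_k$. A cluster point $w$ of $(w_k')$ therefore lies in $C\setminus\{0\}$ and has $\ip uw\le0$. This contradicts rotundity, so $w_k\to0$.
\end{proof}

\begin{theorem}\label{thm:polytope}
Assume (H1)--(H4). Suppose that:
\begin{itemize}
\item[(i)] $P$ is a polytope;
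\item[(ii)] $M$ is Hausdorff continuous, and every boundary ray of every $M(p)$ is rotund.
\end{itemize}
Then $QVI(\ref{eqA})$ has a solution with $\bar y^*\ne0$.
\end{theorem}
\begin{proof}
Take $(p_k,y_k)$ from Lemma \ref{lem:trunc}(b). By Lemma \ref{lem:key}, we may assume that $p_k\to p$ and $y_k=y+t_kd+w_k$, where $y+\R_+d\subseteq\Phi(p)$, $t_k\ge0$ and $w_k\to0$. Since $P$ is a polytope, $N_P(p_k)\subseteq N_P(p)$ for large $k$. Let $A$ be the linear part of $g$. Then
\[
-g(y)-Aw_k=-g(y_k)+t_kAd\in N_P(p)+\R_+Ad .
\]
The cone on the right is finitely generated, hence closed, so it contains $-g(y)$. Thus $-g(y+td)\in N_P(p)$ for some $t\ge0$. As $y+td\in\Phi(p)$, the pair $(p,y+td)$ satisfies \eqref{eq:split}.
\end{proof}

The same argument covers the product maps of \cite[Theorem 3.3]{SV}.

\begin{corollary}
Assume (H1), and let $M(p)=\prod_{i=1}^NM_i(p)$ and $G(y)=\prod_{i=1}^NG_i(y_i)$. Suppose that each pair $(M_i,G_i)$ satisfies (H2)--(H4). Then $QVI(\ref{eqA})$ has a solution if no $M_i(p)$ has a boundary ray. It also has a solution if $P$ is a polytope and every $M_i$ satisfies condition (ii) of Theorem \ref{thm:polytope}.
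\end{corollary}
\begin{proof}
In Lemma \ref{lem:trunc}(b), replace $\Phi_k$ by the product of the truncated solution maps of the factors. In the first case each component of $y_k$ is bounded, as in Theorem \ref{thm:noray}. In the second case apply Lemma \ref{lem:key} to each factor in turn, obtaining directions $d_1,\dots,d_N$, which we regard as vectors of $\R^n$. The proof of Theorem \ref{thm:polytope} then applies with the finitely generated cone $N_P(p)+\sum_i\R_+Ad_i$.
\end{proof}

\subsection{Problems without Solutions}\label{sec:counter}

We call $G$ \emph{regular} if $G=\nabla f$ for a quasiconvex function $f\in C^\infty(\R^n)$ without critical points. For such a function,
\begin{equation}\label{eq:pc}
f(z)\le f(y)\Rightarrow\ip{G(y)}{z-y}\le0,\qquad f(z)<f(y)\Rightarrow\ip{G(y)}{z-y}<0 .
\end{equation}
The second implication follows by applying the first to all points near $z$. By \eqref{eq:pc}, $G$ is pseudomonotone, and $VI(G,D)$ is the set of minimizers of $f$ over a convex set $D$. Moreover, if $f$ has a minimizer $z$ over $M(p)$, then $\mathcal C(p)$ holds with $r_p=\norm z+1$. Being also continuous and nowhere zero, a regular operator satisfies the continuity and monotonicity assumptions of all of \cite[Theorems 3.1, 3.2 and 3.4]{SV}.

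The following lemma builds regular operators from their sublevel sets.

\begin{lemma}\label{lem:implicit}
Let $\nu$ be a unit vector, and write $s(y)=\ip\nu y$ and $y'=y-s(y)\nu$. Let $\psi:\nu^\perp\times\R\to[0,\infty)$ be a $C^\infty$ function of $(y',\sigma)$ that is convex in $y'$ and satisfies $\partial_\sigma\psi\le\frac12$. Then the equation
\begin{equation}\label{eq:implicit}
f(y)=s(y)+\psi(y',f(y))
\end{equation}
defines a function $f\ge s$ whose gradient is regular, and
\begin{equation}\label{eq:level}
f(y)\le\sigma\iff s(y)+\psi(y',\sigma)\le\sigma .
\end{equation}
\end{lemma}
\begin{proof}
The function $\sigma\mapsto\sigma-\psi(y',\sigma)$ has derivative at least $\frac12$, so it is an increasing bijection of $\R$. This defines $f$ and gives \eqref{eq:level}. The sublevel sets are therefore convex. By the implicit function theorem, $f$ is smooth and $\ip{\nabla f}\nu=(1-\partial_\sigma\psi)^{-1}>0$.
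\end{proof}

We use two auxiliary functions,
\[
\alpha(\sigma)=\begin{cases}e^{1/\sigma},&\sigma<0,\\0,&\sigma\ge0,\end{cases}\qquad\kappa(r)=\int_0^r\alpha(-\tau)\,d\tau .
\]
Both are $C^\infty$. The function $\alpha$ is non-increasing, each of its derivatives is bounded, and $0\le\alpha(\sigma)\le\min\{1,|\sigma|/2\}$. The function $\kappa$ is convex, vanishes exactly on $(-\infty,0]$, and satisfies $0\le\kappa'\le1$.

Next we prepare the parameter set. A \emph{height} on $P$ is an affine function $\lambda(p)=\ip bp+b_0$ with $\lambda(P)=[0,1]$. A height exists whenever $P$ has at least two points.

\begin{lemma}\label{lem:P}
Let $P$ be convex and compact.
\begin{itemize}
\item[(a)] Let $\lambda$ be a height and let $g(y)=\gamma(y)b$ for a real function $\gamma$. Suppose that, on $VI(G,M(p))$, we have $\gamma<0$ when $\lambda(p)=0$ and $\gamma>0$ when $\lambda(p)>0$. Then $QVI(\ref{eqA})$ has no solution.
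\item[(b)] If $P$ is not a polytope, there are a height $\lambda$ and a vector $a\in\R^m$ such that, for all $t\in\R$ and $p\in P$,
\begin{equation}\label{eq:curved}
-(a+tb)\in N_P(p)\ \Rightarrow\ \lambda(p)>0\ \text{ and }\ t\lambda(p)<1 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) At a solution $(p,y)$, the point $p$ minimizes $\gamma(y)\lambda$ over $P$. So $\gamma(y)<0$ forces $\lambda(p)=1$, and $\gamma(y)>0$ forces $\lambda(p)=0$. Both contradict the assumption.

(b) By Theorem \ref{thm:klee}, there is a linear map $\Lambda:\R^m\to\R^2$ such that $Q=\Lambda(P)$ has infinitely many extreme points. Choose extreme points $q_j\to q$ with $q_j\ne q$ and $(q_j-q)/\norm{q_j-q}\to\tau$.

We show that $q+\varepsilon\tau\notin Q$ for every $\varepsilon>0$. Suppose that $q+\varepsilon\tau\in Q$. If infinitely many $q_j$ lie on the line $q+\R\tau$, some lie in $]q,q+\varepsilon\tau[$ and are not extreme. Otherwise infinitely many lie strictly on one side of that line. Fix one of them, $q_i$. For large $j$, those on the same side lie in the interior of the triangle with vertices $q$, $q+\varepsilon\tau$ and $q_i$, and again are not extreme.

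Separating $Q$ from this open ray gives $b'\neq0$ with $\ip{b'}{\cdot-q}\ge0$ on $Q$ and $\ip{b'}\tau\le0$. The definition of $\tau$ forces $\ip{b'}\tau=0$. As $Q$ has interior points, we can scale $b'$ so that $\lambda(p)=\ip{b'}{\Lambda p-q}$ is a height. Put $a=-\eta\Lambda^T\tau$, where $0<\eta<1/\operatorname{diam}Q$.

If $-(a+tb)\in N_P(p)$, then $\Lambda p$ minimizes
\[
\ell(z)=\ip{tb'-\eta\tau}{z-q}
\]
over $Q$. The minimum is negative, because $\ell(q_j)/\norm{q_j-q}\to-\eta$. If $\lambda(p)=0$, then $\Lambda p\in q-\R_+\tau$, where $\ell\ge0$. Hence $\lambda(p)>0$. Finally, $\ell(\Lambda p)<0$ gives $t\lambda(p)<\eta\ip\tau{\Lambda p-q}<1$.
\end{proof}

In the rest of this subsection, $K$ is a body with a boundary ray. We translate $K$ so that this ray is $\R_+d$; for moving sets the translation is absorbed into $c$. We choose an inner normal $\nu\perp d$ of $K$ at $0$, for instance any inner normal at the point $d$. We write
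\[
s(y)=\ip\nu y,\qquad t(y)=\ip dy .
\]
Thus $s\ge0$ on $K$, and $d$ is a recession direction of $K$.

\begin{proposition}\label{prop:curved}
Suppose that the body $K$ has a boundary ray and that the convex compact set $P$ is not a polytope. Then there are affine maps $c$ and $g$ and a regular operator $G$ such that, for $M(p)=K+c(p)$, (H1)--(H4) hold and $QVI(\ref{eqA})$ has no solution.
\end{proposition}
\begin{proof}
Put $\psi=\alpha(\sigma)\kappa(1+\sigma t)$. This function is smooth, non-negative and convex in $y'$, and
\[
\partial_\sigma\psi\le\alpha(\sigma)\,t\,\kappa'(1+\sigma t).
\]
The right-hand side can be positive only if $\sigma<0$ and $0<t<1/|\sigma|$, and then it is at most $\frac12$. Let $f$ be given by Lemma \ref{lem:implicit}, and let $G=\nabla f$.

Let $0\le\lambda\le1$. On $K-\lambda\nu$ we have $f\ge s\ge-\lambda$. By \eqref{eq:implicit}, $f(y)=-\lambda$ holds there exactly when
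\[
s(y)=-\lambda\quad\text{and}\quad\alpha(-\lambda)\,\kappa(1-\lambda t(y))=0 .
\]
The point $\rho d-\lambda\nu$ satisfies these equations for large $\rho$. So $f$ attains its minimum over $K-\lambda\nu$, and every minimizer $y$ satisfies
\begin{equation}\label{eq:escape}
s(y)=-\lambda,\qquad\text{and}\qquad\lambda t(y)\ge1\ \text{ if }\lambda>0 .
\end{equation}

Take $\lambda$, $a$ and $b$ from Lemma \ref{lem:P}(b), and put $M(p)=K-\lambda(p)\nu$ and $g(y)=a+t(y)b$. Then (H1)--(H4) hold. A solution $(p,y)$ would satisfy $\lambda(p)>0$ and $\lambda(p)t(y)<1$ by \eqref{eq:curved}, contradicting \eqref{eq:escape}.
\end{proof}

If the ray is not rotund, the minimizers can also be pushed sideways as they escape. This destroys existence for every parameter set with more than one point.

\begin{proposition}\label{prop:flat}
Suppose that the body $K$ has a boundary ray that is not rotund, and that the convex compact set $P$ has at least two points. Then the conclusion of Proposition \ref{prop:curved} holds.
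\end{proposition}
\begin{proof}
Let $\R_+d$ be the given ray. We can choose $\nu$ and a non-zero vector $v$ in the closure of $\pi_d(K)$ with $\ip\nu v=0$. Define
\[
x(y)=\frac{\ip vy}{\norm v^2},\qquad q=\kappa\big(\sqrt{x^2+t^2}-t\big).
\]
The function $q$ depends only on $y'$, and it is convex and non-negative. It is smooth also where $x=t=0$, because $\kappa$ vanishes to infinite order at $0$. Moreover, $q=0$ implies $x=0$, and $q\to0$ as $t\to\infty$ with $x$ fixed. By taking $z\in K$ with $\pi_dz$ close to $v$ and adding a large multiple of $d$, we obtain
\begin{equation}\label{eq:inf}
\inf_K\big(s+q+(x-1)^2\big)=0 .
\end{equation}

For $j\ge1$, put $\theta_j=1/(2j+2)$ and $\varepsilon_j=\alpha(-\theta_j)/5$, so that $0<\varepsilon_j<\theta_j$. By \eqref{eq:inf}, choose $z_j\in K$ at which $s+q+(x-1)^2\le\varepsilon_j/2$. Put $\eta_j=\varepsilon_j/(2+2\norm{z_j}^2)$ and
\[
\beta(\sigma)=\sum_{i\ge1}2^{-i}\min\{\eta_1,\dots,\eta_i\}\,\alpha(\sigma+1/i).
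\]
Then $\beta$ is smooth and non-increasing, positive on $(-\infty,0)$ and zero on $[0,\infty)$. Only the terms with $i>j$ contribute at $\sigma=-1/j$, so $\beta(-1/j)\le\eta_j$. Apply Lemma \ref{lem:implicit} to
\[
\psi=q+\alpha(\sigma)(x-1)^2+\beta(\sigma)\norm{y'}^2,
\]
which satisfies $\partial_\sigma\psi\le0$, and let $G=\nabla f$.

On $K$ we have $f\ge s\ge0=f(0)$. By \eqref{eq:implicit}, every minimizer of $f$ over $K$ has $q=0$, and hence $x=0$.

Now let $0<\lambda\le1$, and choose $j$ with $1/(j+1)<\lambda\le1/j$. The number $\sigma=-\lambda+\varepsilon_j$ lies in $[-1/j,-\theta_j]$. Consider the closed set
\[
D=\{y\in K-\lambda\nu\,|\,f(y)\le\sigma\}.
\]
Since $s(z_j)+\psi(z_j',\sigma)\le\varepsilon_j$, it follows from \eqref{eq:level} that $z_j-\lambda\nu\in D$. For any $y\in D$, \eqref{eq:level} gives
\[
-\lambda\le s(y)\le\sigma\quad\text{and}\quad\psi(y',\sigma)\le\varepsilon_j .
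\]
As $\beta(\sigma)>0$, the set $D$ is compact. As $\alpha(\sigma)\ge5\varepsilon_j$, we have $(x-1)^2\le\frac15$ on $D$. Thus $f$ attains its minimum over $K-\lambda\nu$, and every minimizer has $x>\frac12$.

Take any height $\lambda$, and put $M(p)=K-\lambda(p)\nu$ and $g(y)=(x(y)-\frac12)b$. Then (H1)--(H4) hold, and there is no solution by Lemma \ref{lem:P}(a).
\end{proof}

For general constraint maps satisfying (H2), a single value with a boundary ray is already an obstruction. Hence the geometric condition in Theorem \ref{thm:noray} is the weakest possible condition on the individual values of $M$, and Hausdorff continuity cannot be omitted from Theorem \ref{thm:polytope}.

\begin{proposition}\label{prop:general}
Suppose that the body $K$ has a boundary ray and that the convex compact set $P$ has at least two points. Then there is an unsolvable problem satisfying (H1)--(H4) in which $G$ is constant and every value of $M$ is compact or equal to $K$.
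\end{proposition}
\begin{proof}
Put $K_0=K$ and, for $0<\lambda\le1$,
\[
K_\lambda=\co\big((K\cap\bar B(0,1/\lambda))\cup\{\lambda^{-2}d-\nu\}\big).
\]
These compact bodies depend continuously on $\lambda>0$, and the family is lower semi-continuous at $0$. To check that its graph is closed at $0$, let $\lambda_j\downarrow0$ and
\[
y_j=(1-\theta_j)z_j+\theta_j(\lambda_j^{-2}d-\nu)\to y,
\]
with $\theta_j\in[0,1]$ and $z_j\in K\cap\bar B(0,1/\lambda_j)$. The inner product with $d$ gives $\theta_j\lambda_j^{-2}\le\norm{y_j}+\lambda_j^{-1}$, so $\theta_j\to0$. Since $y_j+\theta_j\nu\in K$, we get $y\in K$.

Take a height $\lambda$, and put $M(p)=K_{\lambda(p)}$ and $G\equiv\nu$. The minimum of $s$ over $K_\lambda$ is attained. It equals $0$ for $\lambda=0$ and $-1$ for $\lambda>0$. So (H4) holds, and Lemma \ref{lem:P}(a) applies with $\gamma=-s-\frac12$. Undoing the translation of $K$ affects neither attainment nor solvability.
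\end{proof}

\subsection{The Classification for Moving Sets}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $K\subseteq\R^n$ be a body, and let $P\subset\R^m$ be convex and compact with at least two points. The following are equivalent.
\begin{itemize}
\item[(a)] $QVI(\ref{eqA})$ has a solution whenever $M(p)=K+c(p)$ with $c$ continuous, $g$ is affine, $G$ is quasimonotone and locally upper sign-continuous over $\co(M(P))$, and $\mathcal C(p)$ holds for each $p\in P$.
\item[(b)] The same holds for those problems in which $c$ is affine and $G$ is regular.
\item[(c)] Either $K$ has no boundary ray, or $P$ is a polytope and every boundary ray of $K$ is rotund.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Theorems \ref{thm:noray} and \ref{thm:polytope} show that (c) implies (a). If (c) fails, then $K$ has a boundary ray, and either $P$ is not a polytope or some boundary ray is not rotund. Proposition \ref{prop:curved} or Proposition \ref{prop:flat} then shows that (b) fails.
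\end{proof}

The operator classes of \cite[Theorems 3.1 and 3.2]{SV} lie between those in (a) and (b). So, for moving sets, (c) is exactly the condition under which \eqref{eqU} can be deleted from either theorem. Example \ref{ex:rays} gives the following special cases.

\begin{corollary}
Let $K$ and $P$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] If $n=2$ and $P$ is a polytope, then (a) holds for every body $K$.
\item[(ii)] If $K\ne\R^n$ is a cone, then (a) holds if and only if either $n=1$, or $n=2$ and $P$ is a polytope.
\end{itemize}
\end{corollary}

\begin{remark}
Theorem \ref{thm:polytope} applies to problems for which \eqref{eqU} is false. Let $K$ be a half-plane, $P=[0,1]$ and $M(p)=K-p\nu$, and take $G$ from the proof of Proposition \ref{prop:curved}. By \eqref{eq:escape}, every point of $\Phi(p)$ has norm at least $1/p$ when $p>0$. By Lemma \ref{lem:trunc}(a), no choice of the radii $r_p$ is bounded. Nevertheless, $QVI(\ref{eqA})$ is solvable for every affine $g$.

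Affinity is essential here. For the quadratic function $g(y)=-s(y)t(y)-\frac12$ there is no solution, by \eqref{eq:escape} and Lemma \ref{lem:P}(a).
\end{remark}

\begin{remark}
In Proposition \ref{prop:curved}, the regular operator can be replaced by a maximal monotone one. With $s_+=\max\{s,0\}$, take $G=\partial f$ for the convex function
\[
f=s+\max\Big\{\tfrac13s_+^3,\ \sqrt{s_+^2+t^2}-t\Big\}.
\]
Every subgradient $y^*$ has $\ip{y^*}\nu\ge1$, so (H3) holds. For $0\le\lambda\le1$, the minimizers over $K+\lambda\nu$ are its points with $s=\lambda$ and $\sqrt{\lambda^2+t^2}-t\le\lambda^3/3$. They exist, and for $\lambda>0$ they satisfy $\lambda t\ge\frac32(1-\lambda^4/9)>1$. The proof now ends as before, with $M(p)=K+\lambda(p)\nu$. We do not claim a monotone version of Proposition \ref{prop:flat}.
\end{remark}

\subsection{Operators without Monotonicity}\label{sec:alt}

Theorem 3.4 of \cite{SV} gives a solution under (H2), (H4) and \eqref{eqU} when $P$ is convex and compact, $g$ is continuous, and $G$ is upper semi-continuous with non-empty convex compact values. In this setting even strict convexity of $K$ does not replace \eqref{eqU}. We treat only parameter sets that are not polytopes.

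\begin{theorem}\label{thm:nonmono}
Let $K\subseteq\R^n$ be a body with $n\ge2$, and let $P$ be a convex compact set that is not a polytope. The following are equivalent.
\begin{itemize}
\item[(a)] $QVI(\ref{eqA})$ has a solution whenever $M(p)=K+c(p)$, $c$ and $g$ are continuous, $G$ is upper semi-continuous with non-empty convex compact values, and $\mathcal C(p)$ holds for each $p\in P$.
\item[(b)] $K$ is compact or $K=\R^n$.
\end{itemize}
If (b) fails, there is a counterexample with $c$ and $g$ affine and $G$ single-valued and $C^\infty$.
\end{theorem}
\begin{proof}
Under (b), either $M(P)$ is bounded or $M$ is constant. So \eqref{eqU} can be arranged, and \cite[Theorem 3.4]{SV} applies.

Suppose that (b) fails. By Proposition \ref{prop:curved}, we may assume that $K$ has no boundary ray. Then $K$ contains no line, so its recession cone $K^\infty\neq\{0\}$ is pointed. Translate $K$ so that $0\in K$, and fix $v\in K^\infty\setminus\{0\}$. We have
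\begin{equation}\label{eq:inside}
K+\sigma v\subseteq\inte K\quad\text{for all }\sigma>0,
\end{equation}
because a supporting hyperplane at $y+\sigma v$, with $y\in K$, would contain the ray $y+\R_+v$. Choose a linear function $t$ that is positive on $K^\infty\setminus\{0\}$; then every set $K\cap\{t\le r\}$ is bounded. Since $K^\infty$ is pointed and $n\ge2$, there is also $w\notin K^\infty$ with $\ip wv>0$.

Take $\lambda$, $a$ and $b$ from Lemma \ref{lem:P}(b), and put $M(p)=K-\lambda(p)v$ and $g(y)=a+t(y)b$. Then $0\in M(p)\subseteq K-v$. Choose $R>0$ with $(K-v)\cap\R_+w\subseteq\bar B(0,R)$.

By \eqref{eq:inside}, the convex set $\Omega=K+\R v$ is open. The function $h(y)=\inf\{\sigma\,|\,y+\sigma v\in K\}$ is finite and convex on $\Omega$, hence continuous. Again by \eqref{eq:inside}, $h=\lambda(p)$ on $\partial M(p)$. Consider the sets
\begin{align*}
\Sigma&=\{y\,|\,y\in\partial M(p)\text{ and }-g(y)\in N_P(p)\text{ for some }p\in P\},\\
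U&=\{y\in\Omega\,|\,h(y)>0,\ t(y)h(y)<1\}.
\end{align*}
The set $\Sigma$ is closed because $P$ is compact, $U$ is open, and $\Sigma\subseteq U$ by \eqref{eq:curved}. For each $p$, the set $U\cap\partial M(p)$ is bounded: it is empty if $\lambda(p)=0$, and otherwise $t<1/\lambda(p)$ on it. Take a smooth function $\chi:\R^n\to[0,1]$ equal to $1$ on $\Sigma\cup\bar B(0,R)$ and to $0$ outside $U\cup B(0,R+1)$. Define
\[
G(y)=(1-\chi(y))y-\chi(y)w .
\]
If $G(y)=-\mu y$ with $\mu\ge0$, then $(1-\chi(y)+\mu)y=\chi(y)w$, which forces $y\in\R_+w$. Consequently,
\begin{equation}\label{eq:notout}
G(y)\notin-\R_+y\quad\text{for }y\in K-v\text{ with }\norm y>R .
\end{equation}
As $G=-w$ on $\bar B(0,R)$, the operator $G$ has no zero in $K-v$.

We verify $\mathcal C(p)$. Let $y\in M(p)$ have sufficiently large norm. If $y\in\partial M(p)$, then $G(y)=y$ and we take $z=0$. If $y\in\inte M(p)$, put $\xi=y/\norm y+G(y)/\norm{G(y)}$. By \eqref{eq:notout}, $\ip\xi y>0$ and $\ip\xi{G(y)}>0$. So $z=y-\varepsilon\xi$ works for small $\varepsilon>0$.

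Finally, let $(p,y)$ be a solution. Since $G(y)\ne0$, we have $y\in\partial M(p)$. Hence $y\in\Sigma$ and $G(y)=-w$. But $y+v\in M(p)$ and $\ip{G(y)}v<0$, a contradiction.
\end{proof}

\section{Application to a Pure Exchange Economy}\label{sec:appl}

Consider the economy of \cite[Section 4.1]{SV}, with $L$ goods and $N$ consumers. Consumer $i$ has a closed convex consumption set $X_i\subseteq\R^L$, an endowment $e_i\in\inte X_i$ and a utility function $u_i:X_i\to\R$. Prices lie in the closed unit ball $P$. Following a device of Bergstrom \cite{Be}, the budget sets are
\[
M_i(p)=\{y_i\in X_i\,|\,\ip p{y_i-e_i}\le1-\norm p\}.
\]
A \emph{Walrasian equilibrium} consists of a price $p$ with $\norm p=1$ and maximizers $y_i$ of $u_i$ over $M_i(p)$ such that $\sum_i(y_i-e_i)=0$. Let $\mathcal A$ be the set of $y\in\prod_iX_i$ with $\sum_i(y_i-e_i)=0$ and $u_i(y_i)\ge u_i(e_i)$ for all $i$. The economy is \emph{non-satiated} if no component $y_i$ of any $y\in\mathcal A$ maximizes $u_i$ over $X_i$.

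By \cite[Corollary 4.1]{SV}, a non-satiated economy with concave $C^1$ utilities has an equilibrium if each $u_i$ attains its maximum over $M_i(p)$ within a radius $\rho_i$ independent of $p$. To let $\rho_i$ depend on $p$ is to require only that these maxima are attained. That unlimited short sales can prevent equilibrium was shown by Hart \cite{Hart}, and recession arguments of the kind used below are standard in this literature (see Werner \cite{We}).

\begin{theorem}
Consider non-satiated economies in which each $u_i$ is continuous and concave and attains its maximum over $M_i(p)$ for every $p\in P$.
\begin{itemize}
\item[(a)] If $L\le2$, every such economy has a Walrasian equilibrium.
\item[(b)] If $L\ge3$, there is such an economy, with two consumers and $C^1$ utilities on $\R^L$, that has no Walrasian equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We may assume that $e_i=0$. Since $M_i(0)=X_i$, each $u_i$ has a maximizer $b_i$ over $X_i$. Let $k>\max_i\norm{b_i}$. The maps $M_i(\cdot)\cap\bar B(0,k)$ are continuous, because $0\in\inte X_i$. Kakutani's theorem gives $p_k\in P$ and maximizers $y_i^k$ of $u_i$ over $M_i(p_k)\cap\bar B(0,k)$ such that $p_k$ maximizes $\ip\cdot z$ over $P$, where $z=\sum_iy_i^k$. If $z\ne0$, then $p_k=z/\norm z$, and the budget constraints give $\norm z\le0$. Hence $z=0$ and $y^k\in\mathcal A$.

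Every budget constraint is binding at $y_i^k$. Otherwise, by concavity, $y_i^k$ would maximize $u_i$ over $X_i\cap\bar B(0,k)$, which contains $b_i$, contrary to non-satiation. Summing the constraints gives $\norm{p_k}=1$, and so $\ip{p_k}{y_i^k}=0$. If $\max_i\norm{y_i^k}<k$ for some $k$, then $(p_k,y^k)$ is an equilibrium by concavity.

Otherwise, along a subsequence, $p_k\to p$ and $y_i^k/k\to d_i$, where
\[
\sum_id_i=0,\qquad\max_i\norm{d_i}=1,\qquad\ip p{d_i}=0 .
\]
Thus $L=2$, and the vectors $d_i$ positively span the line $p^\perp$. Each $d_i$ is a recession direction of $\{u_i\ge u_i(0)\}$, hence of every non-empty upper level set of $u_i$ \cite[Theorem 8.7]{Ro}.

Let $z_i$ maximize $u_i$ over $M_i(p)$. If $\ip p{z_i}<0$, then $z_i$ maximizes $u_i$ over $X_i$ and lies in $M_i(p_k)\cap\bar B(0,k)$ for large $k$. Then $y_i^k$ also maximizes $u_i$ over $X_i$, which is impossible. So $z_i\in p^\perp$ for all $i$, and there are $t_i\ge0$ with $\sum_i(z_i+t_id_i)=0$. Each $z_i+t_id_i$ maximizes $u_i$ over $M_i(p)$, so we have an equilibrium.

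(b) Identify $\R^3$ with $\R^3\times\{0\}\subseteq\R^L$, and put
\[
S_1=\{(1+s,x,t)\,|\,s,t\ge0,\ st\ge x^2\},\qquad S_2=\{(1,-1,t)\,|\,t\in\R\}.
\]
Let $X_i=\R^L$, $e_i=0$ and $u_i=-\frac12\dist(\cdot,S_i)^2$. These utilities are concave and $C^1$. Each $S_i$ is a translate of a closed convex cone, so a linear function is either unbounded below on $S_i$ or attains its minimum there. Hence the distance from $S_i$ to any closed half-space is attained, and $u_i$ has a maximizer over every $M_i(p)$.

If $y_1+y_2=0$ and $y_i\in S_i$, then the other bundle $y_j$ has first coordinate at most $-1$. So $\dist(y_j,S_j)\ge2>\sqrt2\ge\dist(0,S_j)$, and $y\notin\mathcal A$. The economy is therefore non-satiated.

Suppose that $(p,y_1,y_2)$ is an equilibrium, and let $z_i$ be the projection of $y_i$ onto $S_i$. Since $y\in\mathcal A$, we have $\nabla u_i(y_i)=z_i-y_i=\mu_ip$ with $\mu_i>0$. Hence $z_i$ minimizes $\ip p\cdot$ over $S_i$, and
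\[
z_1+z_2=(\mu_1+\mu_2)p .
\]
Boundedness from below on $S_2$ gives $p^3=0$. Since $S_1$ contains $(2,x,x^2)$ for every $x$, we then get $p^2=0$. The first coordinate of $z_1+z_2$ is positive, so $p^1>0$. Therefore $z_1$ has first coordinate $1$, and hence second coordinate $0$. The second coordinate of $z_1+z_2$ is then $-1$, which contradicts $p^2=0$.
\end{proof}

\end{document}
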